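# Overthinking in In-Context Reinforcement Learning with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context reinforcement learning (ICRL), a network with frozen weights learns a new task from the experience in its prompt. For policy evaluation, a linear Transformer can run one batch temporal difference (TD) update per Chain-of-Thought (CoT) step, and with high probability its error falls to a statistical floor and stays there. We ask how long it can think before its *expected* error leaves that floor. For a trajectory of length $n$ with continuously distributed features, stepsize $\alpha$ and discount $\gamma$, we prove a sharp transition at

$$\frac{n^2\log n}{2\alpha\,(1-\sqrt{1-\gamma^2})}$$

steps, independent of the dimension and the dynamics. Just below this length the expected error is $O(1/n)$, and just above it the error is at least exponentially large. For finite chains the transition is at $\kappa n^2/\alpha$, with a variational formula for $\kappa$. On randomized Boyan's chains the scale is $n\log n$, and with independent transitions it is only $n$. The expected pretraining loss has the same thresholds. With continuous features, that loss eventually diverges for every parameter in the standard block-sparse family that bootstraps at all.

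## 1 Introduction

Reinforcement learning (RL, Sutton and Barto, 2018) usually adapts to a task by changing parameters. In ICRL, adaptation instead takes place in the forward pass of a pretrained network. Policy evaluation is the case in which this computation is best understood. Wang et al. (2025a,b) show that the layers of a linear Transformer can carry out TD updates.

Xie et al. (2026) replace depth by CoT generation, so that one layer replays batch TD on a single trajectory. They prove that the error contracts to a statistical floor, and that their parameters drive a pretraining loss to zero as the CoT length grows. Both statements hold on a high-probability event, uniformly in the CoT length. This suggests that extra thinking is harmless.

Pretraining, however, averages over all contexts, including those outside that event. A rare context on which the recursion is unstable will dominate the average once the chain is long enough. This leads to our question: *how long can the Transformer reuse one on-policy trajectory before its expected error blows up?*

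The generic answer is order $n$ steps, obtained by balancing an exponentially small failure probability against a constant growth factor per step. This is correct for independent transitions. A trajectory is much safer, because every state but the last is updated as often as it is used as a target.

We make three contributions. First, we find the largest rate at which any trajectory can amplify errors, which is of order $1/n$. Second, we determine the critical CoT length, with its leading constant, for continuous features and for finite chains. Third, we show what this implies for reinforcement pretraining, including on the task distribution used by Xie et al. (2026).

| Context | Critical CoT length | Result |
|---|---|---|
| Independent transitions, continuous features | $\Theta(n)$ | Proposition 1 |
| One trajectory, random Boyan's chain | $\Theta(n\log n)$ | Theorem 4 |
| One trajectory, fixed finite chain | $\kappa n^2/\alpha$ | Theorem 2 |
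| One trajectory, continuous features | $n^2\log n\,/\,\big(2\alpha(1-\sqrt{1-\gamma^2})\big)$ | Theorem 1 |

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $v^*$ for the conjugate transpose. Also $\|w\|_C^2\doteq w^\top Cw$. The positive constants $c$ and $K$ may change from line to line. They never depend on the context length $n$ or the CoT length $k$. Unless stated otherwise, limits are taken as $n\to\infty$ with the problem fixed.

### 2.1 Policy Evaluation and the MSPBE

A task is a Markov reward process with initial law $p_0$, kernel $P_\pi$, stationary law $d_\pi$, reward $r$ and features $x:\mathcal S\to\mathbb R^d$. Throughout, $|r|\le1$, $\|x\|\le1$ and $\gamma\in(0,1)$. We study two kinds of task.

**Assumption 1 (continuous features).** $\mathcal S$ is the closed unit ball and $x(s)=s$. The laws $p_0$ and $P_\pi(s,\cdot)$ have Lebesgue densities with values in a fixed compact subset of $(0,\infty)$. The reward is continuous and $r(0)\neq0$.

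**Assumption 2 (finite states).** $\mathcal S$ is finite, $P_\pi$ is irreducible and aperiodic, and the features span $\mathbb R^d$.

For a stationary transition $(S,S')$, define

$$A\doteq\mathbb E[x(S)(x(S)-\gamma x(S'))^\top],\quad b\doteq\mathbb E[r(S)x(S)],\quad C\doteq\mathbb E[x(S)x(S)^\top].$$

The TD fixed point is $w_*\doteq A^{-1}b$. The mean-squared projected Bellman error (MSPBE) is $\mathcal L(w)\doteq\|C^{-1/2}(Aw-b)\|^2$. Cauchy–Schwarz gives $|v^\top b|\le\|v\|_C$, $|v^\top Aw|\le2\|v\|_C\|w\|_C$ and $w^\top Aw\ge(1-\gamma)\|w\|_C^2$. Hence

$$(1-\gamma)\|w\|_C-1\le\sqrt{\mathcal L(w)}\le\min\{1+2\|w\|,\ 2\|w-w_*\|\}.\tag{1}$$

### 2.2 Linear Transformers with CoT

We use the model of Xie et al. (2026). Given a trajectory $S_0,\dots,S_n$, write $x_t\doteq x(S_t)$. The prompt $Z$ has columns $(x_t,\gamma x_{t+1},r(S_t),0)$ for $t<n$, followed by $(0,0,1,w_0)$ with $w_0=0$. A CoT step appends the last column of $Z+\frac1nPZZ^\top QZ$.

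Their block-sparse family $\Theta^{\rm CoT}$ consists of the maps

$$P(x,x',R,w)=(0,0,0,P_1x),\qquad Q(x,x',R,w)=(Q_1w,Q_2w,R,0),$$

with parameter $\theta=(P_1,Q_1,Q_2)\in\mathbb R^{3d^2}$. Define

$$\widehat C\doteq\tfrac1n\sum_{t<n}x_tx_t^\top,\quad\widehat B\doteq\tfrac1n\sum_{t<n}x_tx_{t+1}^\top,\quad\widehat A\doteq\widehat C-\gamma\widehat B,\quad\widehat b\doteq\tfrac1n\sum_{t<n}r(S_t)x_t.$$

The generated columns have the form $(0,0,1,w_k)$, where

$$w_{k+1}=w_k+P_1\big(\widehat b+(\widehat CQ_1+\gamma\widehat BQ_2)w_k\big).\tag{2}$$

The choice $\theta_*\doteq(\alpha I,-I,I)$ gives batch TD. We fix any $\alpha\in(0,1)$ and use $\theta_*$ unless another parameter is named. Set

$$T\doteq I-\alpha\widehat A,\qquad M\doteq n\widehat A,\qquad\widehat\lambda\doteq\lambda_{\min}(\widehat C),\qquad g_k\doteq\widehat b-\widehat Aw_k.$$

At $\theta_*$ we have $g_k=T^k\widehat b$ and $w_k=\alpha\sum_{j<k}g_j$.

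### 2.3 The Pretraining Loss and the Critical CoT Length

The pretraining loss of Xie et al. (2026) is the norm of the semi-gradient TD update of $\theta$. On one trajectory it equals

$$J_k(\theta)\doteq\sup_{\|u\|=1}\langle D_\theta w_k[u],\,g_k\rangle.$$

Its average over a dataset $\mathcal D$ is denoted $J_k(\theta;\mathcal D)$. We study the expected losses

$$\mathcal R_{n,k}(\theta)\doteq\mathbb E\,\mathcal L(w_k),\qquad\mathcal J_{n,k}(\theta)\doteq\mathbb E\,J_k(\theta).$$

A range of CoT lengths $k\geq1$ is **safe** if there are $c,K>0$ such that, for all large $n$ and all $k$ in the range,

$$\mathcal R_{n,k}\le K(e^{-ck}+1/n),\qquad\mathcal J_{n,k}\le K(e^{-ck}+e^{-cn}).$$

The range is **explosive** if both losses are instead at least $e^{cn}$.

**Definition 1.** A sequence $k_n^*$ is a *critical CoT length* if, for every $\varepsilon\in(0,1)$, the range $k\le(1-\varepsilon)k_n^*$ is safe and the range $k\ge(1+\varepsilon)k_n^*$ is explosive.

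## 3 A Single Trajectory Can Amplify Errors Only Slowly

The results of this section are deterministic and hold for any sequence $x_0,\dots,x_n$ in the unit ball. Define

$$\sigma\doteq1-\sqrt{1-\gamma^2},\qquad q\doteq\sigma/\gamma\in(0,1).$$

**Lemma 1.** *Every trajectory satisfies*

$$\|T\|^2\le1-\alpha(1-\gamma^2)\widehat\lambda+\frac{\alpha\gamma^2\|x_n\|^2}{n}.\tag{3}$$

*Moreover, the supremum of $\|T\|^2$ over trajectories is $1+\alpha(\sigma+o(1))/n$.*

Appendix B.1 gives the proof. By (3), instability requires a feature direction that is almost unexplored, in the sense that $\widehat\lambda=O(1/n)$. The extremal trajectory enters such a direction along the geometric ramp $\dots,q^2,q,1$ and then ends. Each state on the ramp bootstraps from a larger feature, and the last one is never corrected.

The next lemma transfers growth of $T^k$ to both losses.

**Lemma 2.**

*(a) Let $k,H,\Lambda\ge1$, and suppose $\|T^j\|\le H\Lambda^j$ for all $j\le k$. Then*

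$$J_k\le k^2H^2\Lambda^k\|g_k\|,\qquad\mathcal L(w_k)+J_k\le10k^2H^3\Lambda^{2k}.$$

*(b) Every $\theta\in\Theta^{\rm CoT}$ satisfies $\|\theta\|J_k(\theta)\ge\|w_k\|\|g_k\|$. For a fixed task and a fixed $\theta\ne0$, both $\mathcal L(w_k)$ and $J_k(\theta)$ are at least $c\|g_k\|^2-K$.*

*(c) If $\ell^*M=z\ell^*$ and $\|\ell\|=1$, then $\|g_k\|\ge|1-\alpha z/n|^k\,|\ell^*\widehat b|$ at $\theta_*$.*

Appendix B.2 gives the proof.

## 4 Inference-Time Overthinking with Continuous Features

Under Assumption 1, leaving a direction unexplored forces about $n$ coordinates to be of size $n^{-1/2}$. This has probability roughly $n^{-n/2}$. Lemma 1 permits the squared error to grow like $e^{\alpha\sigma k/n}$. Our first theorem shows that balancing these two quantities gives the exact threshold.

**Theorem 1.** *Under Assumption 1, the critical CoT length is*

$$k_n^*=\frac{n^2\log n}{2\alpha\,(1-\sqrt{1-\gamma^2})}.$$

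Appendix C.1 gives the proof. The main work is to construct an event on which the fastest growth is attained, the rewards excite the unstable mode, and the probability has the optimal exponent.

The threshold involves neither $d$, nor the kernel, nor the reward. A smaller stepsize postpones the transition but does not remove it.

The length of the safe range comes from the overlap between consecutive transitions.

**Proposition 1.** *Under Assumption 1, replace the context by $n$ independent stationary transitions. There are $c,K>0$ such that $k\le cn$ is safe and $k\ge Kn$ is explosive.*

Appendix C.2 gives the proof. The comparison applies even when the states $S_t$ are i.i.d. Pairing them consecutively, instead of drawing a fresh pair for every column, lengthens the safe range by a factor of order $n\log n$.

## 5 Inference-Time Overthinking with Finite States

We now turn to Assumption 2, the setting of Xie et al. (2026). A finite chain can leave a direction unexplored only by lingering among states whose features lie in a proper subspace.

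For a subspace $V\subsetneq\mathbb R^d$, let $F_V\doteq\{s:x(s)\in V\}$. A **trap** of $V$ is a communicating class of the transition graph restricted to $F_V$ that contains a cycle. Self-loops count as cycles. For a trap $\Gamma$, let $P_\Gamma$ be the corresponding principal submatrix of $P_\pi$.

Let $\omega=(s_0,\dots,s_j)$ be a finite path of positive probability. The pair $(V,\omega)$ is **admissible** if $\omega$ visits at least one trap of $V$, and the features of the traps it visits span $V$. With $u_t$ the orthogonal projection of $x(s_t)$ onto $V^\perp$, define the operator

$$W(V,\omega)\doteq\sum_{t<j}u_t(u_t-\gamma u_{t+1})^\top\quad\text{on }V^\perp.$$

We assign to the pair

$$\mathrm{cost}\doteq-\log\max_{\Gamma\text{ visited}}\rho(P_\Gamma),\qquad\mathrm{gain}\doteq2\max\Big\{0,\ \max_{z\in\operatorname{spec}W}(-\operatorname{Re}z)\Big\}.$$

Finally, let

$$\kappa\doteq\inf\Big\{\frac{\mathrm{cost}}{\mathrm{gain}}:\ (V,\omega)\text{ admissible},\ \mathrm{gain}>0\Big\},$$

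with $\inf\emptyset=\infty$. There are finitely many traps, and each has $\rho(P_\Gamma)<1$. Identity (4) below gives $\mathrm{gain}\le\gamma^2$. Hence $\kappa>0$.

**Theorem 2.** *Let Assumption 2 hold.*

*(a) For every reward and every $0<a<\kappa$, the range $k\le an^2/\alpha$ is safe.*

*(b) Suppose that $\kappa<\infty$ and that every cycle of the transition graph passes through a state with a self-loop. Then, for Lebesgue-almost every reward vector, the critical CoT length is $\kappa n^2/\alpha$.*

Appendix D.1 gives the proof. The cycle condition only excludes periodic traps. It holds for lazy chains and for the Boyan's chains of Section 6.

Inequality (3) attributes all growth to the last successor feature. Deleting that feature is the device behind pathwise LSTD (Lazaric et al., 2012), and it removes the transition.

**Proposition 2.** *Under Assumption 1 or 2, set $x_n=0$ in the prompt and in $J_k$. Then the entire range $k\ge1$ is safe.*

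Appendix D.2 gives the proof.

## 6 Overthinking under Reinforcement Pretraining

Xie et al. (2026) show that $J_k(\theta_*;\mathcal D)\to0$ with high probability when the context is long relative to $\log|\mathcal D|$. A restriction of this kind is necessary, and we can identify its order.

**Corollary 1.** *In the setting of Theorem 2(b), let $\mathcal D$ consist of $N$ independent trajectories. There are $c,K>0$ such that, with probability tending to one, $\lim_kJ_k(\theta_*;\mathcal D)$ equals $0$ if $N\le e^{cn}$ and equals $\infty$ if $N\ge e^{Kn}$.*

Appendix E.1 gives the proof. One might hope that another parameter, such as a preconditioned form of TD, avoids the divergence. With continuous features, only parameters that ignore the successor row of the prompt can do so.

**Theorem 3.** *Under Assumption 1, fix $n\ge d+7$ and $\theta\in\Theta^{\rm CoT}$.*

*(a) If $Q_2P_1\ne0$, then $\mathcal J_{n,k}(\theta)$ and $\mathcal R_{n,k}(\theta)$ grow exponentially as $k\to\infty$.*

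*(b) If $Q_2P_1=0$, then the iterates do not depend on the successor row of the prompt.*

*(c) The reward-regression parameter $\theta_0\doteq(\alpha I,-I,0)$ satisfies $\sup_k\mathcal J_{n,k}(\theta_0)<\infty$.*

Appendix E.2 gives the proof. Thus $\theta_*$ does not minimize the expected pretraining loss in the limit $k\to\infty$. Its limiting loss is infinite, while that of plain reward regression is finite.

Pretraining also averages over tasks, and this shortens the safe range. Consider the randomized Boyan's chain (Boyan, 1999) used by Wang et al. (2025a) and Xie et al. (2026), with states $1,\dots,m$:

- State $i\le m-2$ moves to $i+1$ with a probability drawn uniformly from $(0,1)$, and otherwise to $i+2$. State $m-1$ moves to $m$.
- State $m$ resets to state $i$ with probability $\zeta_i\doteq U_i/\sum_jU_j$, where the $U_i$ are uniform on $(0,1)$. The law $p_0$ is an independent copy of $\zeta$.
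- Rewards and feature coordinates are uniform on $(-1,1)$. We divide the features by $\sqrt d$ so that $\|x\|\le1$.

All underlying uniform variables are independent.

**Theorem 4.** *Let $m\ge d+5$, and let the expected losses also average over this task distribution. There are $c,K>0$ with the following properties. If $k_n\to\infty$ and $k_n\le cn\log n$, then $\mathcal R_{n,k_n}$ and $\mathcal J_{n,k_n}$ tend to $0$. If $k_n\ge Kn\log n$, then both tend to $\infty$.*

Appendix E.3 gives the proof. The theorem covers the values $m=10$ and $d=3$ used by Xie et al. (2026). On this distribution, unstable contexts are only polynomially rare.

## 7 Related Works

The closest work is Xie et al. (2026), from which we take the model, the parameter family and the loss. It builds on Wang et al. (2025a,b) and on the CoT weight-prediction model of Huang et al. (2025). Our results are consistent with its high-probability theorems. They go further in that (i) they control expectations over all contexts, (ii) they give matching lower bounds, and (iii) they cover continuous features and random tasks.

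Overthinking has been analyzed for in-context linear regression. Javanmard et al. (2025) trace it to directions that are underrepresented in training. Takanami and Pehlevan (2026a,b) find phase transitions governed by the pretraining data, the context length and the training CoT budget. In those models, the instability belongs to a learned update rule, and exact gradient descent with a small stepsize would be stable on bounded features. Here the Transformer executes the intended algorithm exactly, and bootstrapping causes instability at every stepsize.

That bootstrapping can diverge away from the stationary distribution is classical (Baird, 1995; Tsitsiklis and Van Roy, 1997). Our ramp is a multi-step relative of the $w\to2w$ example in Sutton and Barto (2018). Identity (4) is a pathwise form of the energy identities used to analyze TD (Bhandari et al., 2018; Ollivier, 2018). Samsonov et al. (2024) use related estimates to obtain instance-independent stepsizes.

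Modifying the end of a trajectory to obtain stability is also known (Lazaric et al., 2012; Che et al., 2024), and we do not claim that idea. Lemma 4 is a standard small-ball argument; Mourtada (2022) develops such bounds for least squares. We are not aware of earlier work that determines how many times an unmodified trajectory can be replayed.

## 8 Examples

**Three states.** Let $d=1$, let the features be $0,\gamma/2,1$, and let the states be i.i.d. uniform. The only proper subspace is $\{0\}$. Its only trap is the zero state, with cost $\log3$.

Put $\psi(f)\doteq\frac{\gamma^2}{4}\mathbf 1\{f=1\}$. Each of the nine transitions $f\to f'$ satisfies $-f(f-\gamma f')\le\psi(f')-\psi(f)$. Summing along a path shows that the gain is at most $\gamma^2/2$, and the path $(0,\gamma/2,1)$ attains this value. For almost every reward, therefore,

$$k_n^*=\frac{2\log3}{\alpha\gamma^2}\,n^2.$$

**Tabular features.** If $x(s)=e_s$, then each $W(V,\omega)$ is diagonally dominant with a nonnegative diagonal. Gershgorin's theorem gives $\kappa=\infty$. The phenomenon thus requires function approximation.

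## 9 Conclusion

In expectation, in-context TD with CoT can pass through three phases: geometric improvement, a long plateau, and explosion. We located the end of the plateau, and showed that the pretraining loss has the same transition. For a fixed task, zeroing one vector in the prompt makes the plateau permanent.

The thresholds are asymptotic in $n$ at fixed dimension, and they describe averages dominated by rare contexts. Theorem 4 and Proposition 1 are sharp only up to constants. Theorem 3 concerns fixed block-sparse parameters, so it does not cover parameters tuned to $k$. We analyze a fixed context, whereas the training algorithm in the experiments of Xie et al. (2026) slides its context window.

## A Auxiliary Lemmas

**Lemma 3.** *Let $M_n=\begin{bmatrix}D_n&E_n\\E_n'&W_n\end{bmatrix}$ be real matrices with fixed block sizes, where $D_n$ may be absent. Suppose that*

$$W_n\to W,\qquad D_n+D_n^\top\succeq\beta_nI,\qquad\beta_n\to\infty,\qquad\|E_n\|\|E_n'\|=o(\beta_n).$$

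*Then every eigenvalue of $W$ is a limit of eigenvalues of $M_n$. Conversely, every finite limit point of eigenvalues of $M_n$ is an eigenvalue of $W$.*

*Proof.* For $|z|\le\beta_n/4$ we have $\|(D_n-z)^{-1}\|\le4/\beta_n$. Therefore

$$\frac{\det(M_n-z)}{\det(D_n-z)}=\det\big(W_n-z-E_n'(D_n-z)^{-1}E_n\big)\to\det(W-z)$$

locally uniformly in $z$. Hurwitz's theorem gives both claims. ∎

**Lemma 4.** *Under Assumption 1, $\Pr(\widehat\lambda\le s)\le K^ns^{(n-d)/2}$ for all $s\in(0,1]$.*

*Proof.* For a unit vector $v$, the variable $f_t=v^\top x_t$ has a conditional density at most $K$ given the past. Hence $\mathbb E\exp(-\sum_{t<n}f_t^2/s)\le(K\sqrt{\pi s})^n$. Markov's inequality gives $\Pr(v^\top\widehat Cv\le4s)\le e^{4n}(K\sqrt{\pi s})^n$.

The unit sphere has a $\sqrt s$-net with at most $(3/\sqrt s)^d$ points, and $v\mapsto\|\widehat C^{1/2}v\|$ is 1-Lipschitz. If $\widehat\lambda\le s$, some net point therefore has $v^\top\widehat Cv\le4s$. A union bound finishes the proof. ∎

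**Lemma 5.** *Under Assumption 1 or 2, let $\mathcal G\doteq\{\widehat\lambda\ge c_0\}$ for a sufficiently small $c_0>0$. For large $n$ and all $k\ge1$,*

$$\Pr(\mathcal G^c)\le e^{-cn},\qquad\mathbb E[\mathcal L(w_k)\mathbf 1_{\mathcal G}]\le K(e^{-ck}+1/n),\qquad J_k\mathbf 1_{\mathcal G}\le Ke^{-ck}.$$

*Proof.* Under Assumption 1, the first bound follows from Lemma 4. Under Assumption 2, divide time into blocks of a sufficiently large fixed length. Given the past, each block visits every state with probability at least $c$. By the Chernoff bound, a constant fraction of the blocks do so, except with probability $e^{-cn}$. This gives the first bound.

On $\mathcal G$, (3) gives $\|T\|\le e^{-c}$. Lemma 2(a) then gives $J_k\le k^2e^{-ck}$, which implies the third bound.

With $\xi\doteq\widehat b-\widehat Aw_*$, we have

$$w_k-w_*=-T^kw_*+\alpha\sum_{j<k}T^j\xi.$$

So on $\mathcal G$, (1) gives $\mathcal L(w_k)\le K(e^{-ck}+\|\xi\|^2)$. Here $\xi=\frac1n\sum_t\xi_t$, where $\xi_t$ is a bounded function of $(S_t,S_{t+1})$ with stationary mean zero. Both assumptions imply uniform geometric ergodicity, so $|\mathbb E\langle\xi_s,\xi_t\rangle|\le Ke^{-c|t-s|}$. Thus $\mathbb E\|\xi\|^2\le K/n$. ∎

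## B Proofs in Section 3

### B.1 Proof of Lemma 1

For a unit vector $v\in\mathbb C^d$, put $f_t\doteq x_t^\top v$ and $h_t\doteq f_t-\gamma f_{t+1}$. Then $Mv=\sum_{t<n}x_th_t$ and $v^*Mv=\sum_{t<n}\bar f_th_t$. Summing the identity $2\operatorname{Re}\bar f_th_t=|h_t|^2+|f_t|^2-\gamma^2|f_{t+1}|^2$ gives

$$2\operatorname{Re}v^*Mv=\sum_{t<n}|h_t|^2+(1-\gamma^2)\sum_{t<n}|f_t|^2+\gamma^2(|f_0|^2-|f_n|^2).\tag{4}$$

Since $\|Mv\|^2\le n\sum_{t<n}|h_t|^2$, expanding the square yields

$$\|Tv\|^2\le1-\frac\alpha n\Big[(1-\alpha)\sum_{t<n}|h_t|^2+(1-\gamma^2)\sum_{t<n}|f_t|^2-\gamma^2|f_n|^2\Big].\tag{5}$$

This proves (3).

**Sharp upper bound.** Let $v$ be real and $L\doteq\lceil n^{1/4}\rceil$. Since $|h_t|\le2$,

$$\|Mv\|^2\le\Big(\sum_{t<n-L}|h_t|+2L\Big)^2\le\frac n\alpha\sum_{t<n-L}h_t^2+\frac{4L^2}{1-\alpha}.$$

Hence $\|Tv\|^2\le1+\alpha\Phi_L/n+O(L^2/n^2)$, where

$$\Phi_j\doteq\sum_{t<n-L}(h_t^2-2f_th_t)-2\sum_{t=n-L}^{n-L+j-1}f_th_t.$$

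We claim that $\Phi_j\le a_jf_{n-L+j}^2$, where $a_0\doteq\gamma^2$ and $a_{j+1}\doteq\gamma^2/(2-a_j)$. The case $j=0$ follows by summing $h_t^2-2f_th_t=\gamma^2f_{t+1}^2-f_t^2$. The induction step is the inequality

$$-(2-a_j)f^2+2\gamma ff'\le\frac{\gamma^2}{2-a_j}f'^2.$$

The map $a\mapsto\gamma^2/(2-a)$ is a contraction of $[0,1]$ with fixed point $\sigma$. So $\Phi_L\le\sigma+o(1)$, uniformly over trajectories.

**Attainment.** We have $2q=\gamma(1+q^2)$, and therefore

$$\sum_{j\ge1}q^j(q^j-\gamma q^{j-1})=\frac{q(q-\gamma)}{1-q^2}=-\frac\sigma2.\tag{6}$$

For $x_t=q^{n-t}e_1$, the matrix $T$ thus has the eigenvalue $1+\alpha(\sigma+o(1))/(2n)$. ∎

### B.2 Proof of Lemma 2

(a) For $j\le k$ we have $\|g_j\|\le H\Lambda^j$ and $\|w_j\|\le jH\Lambda^j$. Differentiating (2) at $\theta_*$ in a unit direction $(U,V_1,V_2)$ gives

$$\dot w_{j+1}=T\dot w_j+Ug_j+\alpha(\widehat CV_1+\gamma\widehat BV_2)w_j,\qquad\dot w_0=0.$$

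Hence $\|\dot w_k\|\le\sum_{j<k}H\Lambda^{k-1-j}(1+2j)H\Lambda^j\le k^2H^2\Lambda^k$, which bounds $J_k$. By (1), $\mathcal L(w_k)\le9k^2H^2\Lambda^{2k}$.

(b) For invertible $G$, the parameter $(GP_1,Q_1G^{-1},Q_2G^{-1})$ generates the iterates $Gw_k$. Differentiate at $G=I$ in a direction $\Omega$. The direction $u=(\Omega P_1,-Q_1\Omega,-Q_2\Omega)$ then satisfies

$$D_\theta w_k[u]=\Omega w_k,\qquad\|u\|\le\|\Omega\|\|\theta\|.$$

Taking $\Omega=g_kw_k^\top$ proves the first claim. The second follows from (1) and $\|g_k\|\le1+2\|w_k\|$.

(c) This follows from $\ell^*g_k=(1-\alpha z/n)^k\ell^*\widehat b$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 1

**Safe range.** Let $k\le(1-\varepsilon)k_n^*$. Lemma 5 handles $\mathcal G$. On $\mathcal G^c\cap\{\|T\|\le1\}$, Lemma 2(a) bounds the contribution to either loss by $10k^2e^{-cn}$.

By (3), $\|T\|>1$ forces $\widehat\lambda\le K/n$. By Lemma 4, this has probability at most $\exp(-\frac12n\log n+O(n))$. Lemmas 1 and 2(a) bound the remaining contribution by

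$$10k^2\exp\Big(-\tfrac12n\log n+O(n)+\frac{\alpha k}{n}(\sigma+o(1))\Big)\le\exp\big(-(\tfrac\varepsilon2-o(1))n\log n\big).$$

**An unstable event.** Write $x_t=(y_t,f_t)\in\mathbb R^{d-1}\times\mathbb R$. If $d=1$, omit every term involving $y_t$. Let $\eta\doteq1/\log n$ and $L\doteq\lceil\log n\rceil$. Let $u_t$ cycle through $\pm e_1,\dots,\pm e_{d-1}$. Define the event $\mathcal E_n$ by two conditions:

- For $t<n-L$, we have $\eta/\sqrt n\le f_t\le2\eta/\sqrt n$ and $\|y_t-\eta u_t\|\le\eta^2$.
- For $n-L\le t\le n$, we have $\|x_t-(0,q^{n-t})\|\le1/n$.

The lower bound on the densities gives

$$\Pr(\mathcal E_n)\ge(c\eta^{2d-1}n^{-1/2})^n(cn^{-d})^{L+1}=\exp\big(-(\tfrac12+o(1))n\log n\big).$$

All estimates below are uniform on $\mathcal E_n$.

**The unstable mode.** Split $M$ into blocks $D,E,E',W_n$ according to the coordinates $(y,f)$. Applying (4) to the sequence $y_t$ gives

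$$D+D^\top\succeq(1-\gamma^2)\sum_{t<n}y_ty_t^\top-I\succeq c\eta^2nI.$$

Since $\|y_t\|\le2\eta$ and $\sum_t|f_t|=O(\eta\sqrt n)$, both $\|E\|$ and $\|E'\|$ are $O(\eta^2\sqrt n)$.

In $W_n=\sum_{t<n}f_t(f_t-\gamma f_{t+1})$, the times $t<n-L$ contribute $o(1)$. By (6), the remaining times contribute $-\sigma/2+o(1)$. Lemma 3 applies to every sequence of trajectories chosen from the events $\mathcal E_n$. So $M$ has an eigenvalue $z=-\sigma/2+o(1)$.

**The rewards excite this mode.** The Schur complement vanishes at $z$, so $\ell^*=(-E'(D-z)^{-1},\,1)$ is a left eigenvector. Its first block has norm $O(n^{-1/2})$, and

$$n\,\ell^*\widehat b=\sum_{t<n}f_tr(x_t)-E'(D-z)^{-1}\sum_{t<n}y_tr(x_t).$$

For $t<n-L$ we have $r(x_t)=r(0)+o(1)$, and the later times contribute $O(1)$ to the first sum. That sum therefore has modulus at least $|r(0)|\eta\sqrt n/2$ for large $n$.

The partial sums of $u_t$ are bounded, so $\sum_ty_tr(x_t)=o(\eta n)$. The second term is thus $o(\eta\sqrt n)$. Hence $|\ell^*\widehat b|\ge\|\ell\|/n$ for large $n$.

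Lemma 2(c) now gives

$$\mathbb E\|g_k\|^2\ge n^{-2}\exp\Big(-(\tfrac12+o(1))n\log n+\frac{\alpha k}{n}(\sigma-o(1))\Big).$$

For $k\ge(1+\varepsilon)k_n^*$, this is at least $\exp((\frac\varepsilon2-o(1))n\log n)$. Lemma 2(b) transfers the bound to both losses. ∎

### C.2 Proof of Proposition 1

Lemma 2 uses only $\|\widehat C\|,\|\widehat B\|,\|\widehat b\|\le1$, so it also holds for independent transitions.

Letting $n\to\infty$ in (3) along a trajectory shows that $\|I-\alpha A\|<1$. For independent transitions, Hoeffding's inequality then gives $\|T\|\le e^{-c}$ except with probability $e^{-cn}$. On this event, the proof of Lemma 5 applies. Off it, $\|T\|\le3$, so the contribution to either loss is at most $10k^29^ke^{-cn}$. This proves safety up to a small multiple of $n$.

For the converse, choose $\delta\in(0,\gamma)$ with $r(\delta e_1)\ne0$. With probability at least $c^n$, every transition lies in a small fixed neighborhood of $(\delta e_1,e_1)$. Then $(\widehat A,\widehat b)$ is close to

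$$\big(-\delta(\gamma-\delta)e_1e_1^\top,\ \delta r(\delta e_1)e_1\big).$$

A simple eigenvalue and its left eigenvector vary continuously, so $\|g_k\|\ge c(1+c)^k$ on this event. Lemma 2(b) shows that $k\ge Kn$ is explosive. ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 2

The *type* of a trajectory consists of its initial state and its transition counts. There are polynomially many types. The type determines $M$, $\widehat b$ and the number of visits to each state.

**Part (a): reduction to a single type.** Let $\Lambda\doteq\max\{1,\rho(T)\}$. Write the Schur form of $T$ as a diagonal matrix plus a strictly triangular matrix of norm at most $3\sqrt d$. In the expansion of a power, every product with at least $d$ strictly triangular factors vanishes. Thus $\|T^j\|\le Kk^{d-1}\Lambda^j$ for $j\le k$.

By Lemmas 2(a) and 5, it now suffices to find $c>0$ such that, for large $n$, every type $\nu$ with $\Lambda>1$ satisfies

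$$\Pr(\nu)\,\Lambda^{2an^2/\alpha}\le e^{-cn}.\tag{7}$$

Suppose not. Then, along some sequence $n\to\infty$, there are types $\nu_n$ with $\Lambda>1$ for which the left side is at least $e^{-o(n)}$.

Pass to a subsequence on which each state's visit count either is bounded or tends to infinity. Call states of the second kind *heavy*, and let $V$ be the span of their features. If $V=\mathbb R^d$, then $n\widehat\lambda\to\infty$, and (3) contradicts $\Lambda>1$. So $V$ is proper. The number of visits outside $F_V$ is bounded.

**Extracting an admissible pair.** Cut any trajectory of type $\nu_n$ into *runs*. A run is either a single visit outside $F_V$, or a maximal stretch within one communicating class of the graph restricted to $F_V$. Between visits outside $F_V$, each class is entered at most once. Hence the number of runs is bounded by a constant.

A run that is not in a trap contains only one visit. So every heavy state lies in a trap.

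Choose one trajectory of type $\nu_n$. Replace each run in a trap by a shortest path in that trap with the same endpoints. The resulting path $\omega$ has bounded length, and along a further subsequence it is constant. It visits the same traps as the trajectory, and it has the same transitions out of states outside $F_V$. In particular, $(V,\omega)$ is admissible.

**Probability of the type.** There are polynomially many choices for the locations and lengths of the runs. By the Perron–Frobenius theorem, the probability of staying in a trap $\Gamma$ for $j$ steps is at most $K\rho(P_\Gamma)^j$. All but boundedly many transitions occur within runs in traps visited by $\omega$. The Markov property therefore gives

$$\Pr(\nu_n)\le e^{-n\,\mathrm{cost}+o(n)}.$$

**Growth on the type.** Split $M$ into blocks according to $V\oplus V^\perp$. The off-diagonal blocks are bounded, and the lower diagonal block is exactly $W(V,\omega)$. The heavy features span $V$, so (4) gives $\lambda_{\min}(D+D^\top)\to\infty$ for the upper block $D$. Thus Lemma 3 applies.

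Let $Mv=z_nv$ with $\|v\|=1$ and $|1-\alpha z_n/n|=\Lambda>1$. By (5), both $\sum_{t<n}|f_t|^2$ and $\sum_{t<n}|h_t|^2$ are bounded. Hence $z_n=\sum_{t<n}\bar f_th_t$ is bounded, and its limit points are eigenvalues of $W(V,\omega)$. It follows that

$$\Lambda^2\le1+\frac\alpha n(\mathrm{gain}+o(1)).$$

The left side of (7) is therefore at most $\exp(n(a\cdot\mathrm{gain}-\mathrm{cost})+o(n))$. Since $a<\kappa$, we have $a\cdot\mathrm{gain}<\mathrm{cost}$, a contradiction. This proves (a).

**Part (b): an unstable event.** Fix an admissible pair $(V,\omega)$ with positive gain. In each visited trap, splice into $\omega$ a total of $\lfloor\sqrt n\rfloor$ copies of a fixed closed walk that stays in the trap and covers it.

Next choose a visited trap $\Gamma$ that attains the cost, and a visit of $\omega$ to some $s\in\Gamma$. At that visit, splice in an arbitrary closed walk within $\Gamma$. Its length $j=n-O(\sqrt n)$ is chosen to make the total length $n$. Let $\mathcal E_n$ be the set of trajectories so obtained.

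The cycle condition makes $P_\Gamma$ primitive. Hence

$$\Pr(\mathcal E_n)\ge e^{-O(\sqrt n)}P_\Gamma^j(s,s)\ge e^{-n\,\mathrm{cost}-o(n)}.$$

Splicing changes neither the off-diagonal blocks nor the lower diagonal block of $M$. The covering walks make $\lambda_{\min}(D+D^\top)$ tend to infinity. By Lemma 3, uniformly on $\mathcal E_n$, there is an eigenvalue $z$ with $-2\operatorname{Re}z\ge\mathrm{gain}-o(1)$.

**Almost every reward excites this mode.** For each type in $\mathcal E_n$, fix a unit left eigenvector $\ell$ for $z$. It does not depend on $r$. Let $N_s$ count the visits to $s$ before time $n$, and put $a_s\doteq N_s\ell^*x(s)$. Then

$$n\,\ell^*\widehat b=\sum_sa_sr(s),\qquad|z|=\|\ell^*M\|\le2\sum_s|a_s|.$$

For large $n$, some $|a_s|$ is therefore at least $c$. So the rewards with $|\ell^*\widehat b|\le e^{-\sqrt n}$ form a set of measure at most $Kne^{-\sqrt n}$. These measures are summable over all types and all $n$. By Borel–Cantelli, almost every reward satisfies $|\ell^*\widehat b|>e^{-\sqrt n}$ throughout $\mathcal E_n$ for large $n$.

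For such rewards, Lemma 2(c) gives

$$\mathbb E\|g_k\|^2\ge\exp\Big(-n\,\mathrm{cost}-o(n)+\frac{\alpha k}{n}(\mathrm{gain}-o(1))\Big).$$

There are countably many admissible pairs, so one null set of rewards serves for all of them. Given $\varepsilon$, choose a pair with $\mathrm{cost}/\mathrm{gain}<(1+\varepsilon)\kappa$ and apply Lemma 2(b). ∎

### D.2 Proof of Proposition 2

Setting $x_n=0$ changes $\xi$ in the proof of Lemma 5 by $O(1/n)$, so that lemma still holds. It remains to bound the losses on $\mathcal G^c$ uniformly in $k$.

If $\widehat C=0$, then $w_k=0$ and $J_k=0$. Otherwise, let $\lambda_+$ be the smallest positive eigenvalue of $\widehat C$. By (5), $\|T\|\le1$. The range of $\widehat C$ contains $\widehat b$ and is invariant under $T$. On that range, (5) shows that $T$ contracts by a factor $e^{-c\lambda_+}$. Hence

$$\|w_k\|\le K/\lambda_+,\qquad J_k\le k^2e^{-c\lambda_+k}\le K/\lambda_+^2.$$

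Both losses are thus at most $K/\lambda_+^2$.

Under Assumption 2, $\lambda_+\ge c/n$, because there are finitely many possible sets of visited states. Under Assumption 1, $\lambda_+=\widehat\lambda$ almost surely for $n\ge d$. Summing Lemma 4 over dyadic intervals then gives $\mathbb E[\widehat\lambda^{-2}\mathbf 1_{\mathcal G^c}]\le e^{-cn}$ for small $c_0$. In both cases, the contribution of $\mathcal G^c$ is exponentially small in $n$. ∎

## E Proofs in Section 6

### E.1 Proof of Corollary 1

If $N\le e^{cn}$ with $c$ small, then with probability tending to one every trajectory lies in $\mathcal G$. Lemma 5 gives the limit $0$.

The event $\mathcal E_n$ of Appendix D.1 has probability at least $e^{-(\mathrm{cost}+1)n}$ for large $n$. On it, $J_k\to\infty$ as $k\to\infty$. If $N\ge e^{(\mathrm{cost}+2)n}$, then with probability tending to one the dataset contains such a trajectory. ∎

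### E.2 Proof of Theorem 3

(a) Choose unit vectors $u,v$ with $v^\top Q_2P_1u>0$. Consider the trajectory $(0,\dots,0,\delta u,v)$ for a small $\delta>0$. The iteration matrix of (2) is

$$I+\frac\delta n\,pa^\top,\qquad p\doteq P_1u,\qquad a^\top\doteq\delta u^\top Q_1+\gamma v^\top Q_2.$$

For small $\delta$ we have $a^\top p>0$ and $r(\delta u)\ne0$. So this matrix has the simple eigenvalue $1+\delta a^\top p/n>1$, with left eigenvector $a$. Moreover,

$$a^\top P_1\widehat b=\delta\,r(\delta u)\,a^\top p/n\ne0.$$

These properties persist in a neighborhood of the trajectory, which has positive probability. Projecting (2) on the left eigenvector gives $\|w_k\|\ge c(1+c)^k$ there for all $k\ge1$.

The determinant of $\widehat A$ is a polynomial in the trajectory. It is nonzero at $(e_1,\dots,e_d,0,\dots,0)$, and hence almost everywhere. So on a positive-probability subset of the neighborhood, the least singular value of $\widehat A$ is at least $c$. On that subset $\|g_k\|\ge c\|w_k\|-1$, and Lemma 2(b) proves the claim.

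(b) By (2), each $w_k$ lies in the range of $P_1$. So $Q_2w_k=0$, and $\widehat B$ drops out of the recursion.

(c) At $\theta_0$, the iteration matrix has norm at most $1-\alpha\widehat\lambda$. Hence $\|w_k\|\le1/\widehat\lambda$ and $\|g_k\|\le3/\widehat\lambda$. In the differentiated recursion, the forcing term has norm at most $\|\widehat b-\widehat Cw_k\|+2\|w_k\|\le3/\widehat\lambda$. Thus

$$\|\dot w_k\|\le\frac{3}{\alpha\widehat\lambda^2},\qquad J_k(\theta_0)\le\frac{9}{\alpha\widehat\lambda^3}.$$

Since $(n-d)/2>3$, Lemma 4 shows that the last bound is integrable. ∎

### E.3 Proof of Theorem 4

In this proof, the constants do not depend on the sampled task.

**A tail bound.** We first show that

$$\Pr(\widehat\lambda\le s)\le Ks^{(m-d)/2}\le Ks^{5/2},\qquad 1/n\le s\le1.\tag{8}$$

Let $N_i$ count the visits to state $i$ before time $n$. For a unit vector $v$, the variables $v^\top x(i)$ have densities at most $K$. They are independent of each other and of the state sequence. If $v^\top\widehat Cv\le4s$, then $(N_i+1)(v^\top x(i))^2\le5ns$ for every $i$. The net from Lemma 4 therefore gives

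$$\Pr(\widehat\lambda\le s)\le Ks^{-d/2}(ns)^{m/2}\,\mathbb E\prod_i(N_i+1)^{-1/2}.$$

From any state, the chain reaches $m$ within $m-1$ steps. So at least $h\doteq\lfloor(n-1)/m\rfloor$ resets land before time $n$. Given $\zeta$, the counts $N_i'\le N_i$ of the first $h$ landings are multinomial. Shifting each index by one in the multinomial sum gives

$$\mathbb E\Big[\prod_i(N_i'+1)^{-1}\,\Big|\,\zeta\Big]\le\frac{h!}{(h+m)!\prod_i\zeta_i}\le\frac{(m/n)^m}{\prod_i\zeta_i}.$$

Since $\zeta_i\ge U_i/m$, the expectation of $\prod_i\zeta_i^{-1/2}$ is finite. Conditional Jensen's inequality now proves (8).

**Short chains.** Let $s_n\doteq2/((1-\gamma^2)n)$. On $\{\widehat\lambda\ge s_n\}$, (3) gives $\|T\|\le e^{-c\widehat\lambda}$. As in Appendix D.2, both losses are then at most $K\widehat\lambda^{-2}$.

By (8), the variable $\widehat\lambda^{-2}\mathbf 1\{\widehat\lambda\ge s_n\}$ exceeds $y\ge1$ with probability at most $Ky^{-5/4}$. The losses restricted to $\{\widehat\lambda\ge s_n\}$ are therefore uniformly integrable. Almost every task satisfies Assumption 2, so Lemma 5, applied task by task, shows that they tend to zero in probability when $k_n\to\infty$. Their expectations thus tend to zero.

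By (3), (8) and Lemma 2(a), the event $\{\widehat\lambda<s_n\}$ contributes at most $Kk^2e^{\alpha k/n}n^{-5/2}$. This tends to zero for $k\le n\log n/(4\alpha)$.

**Long chains.** Fix a nonzero interior point $u$ of the feature cube. With probability at least $n^{-K}$, the task satisfies all of the following:

- $U_m\ge\frac12$, and $\frac1{2n}\le U_i\le\frac1n$ for $i<m$.
- $p_0(m)\ge\frac1m$, $P_\pi(1,2)\ge\frac12$ and $r(1)\ge\frac12$.
- The features $x(m),x(1),x(2)$ lie within $n^{-2}$ of $0,\ \gamma u/2,\ u$, respectively.

For such a task and large $n$, we have $\zeta_m\ge1-2m/n$ and $\zeta_i\ge1/(4n)$ for all $i$. So the trajectory $(m,\dots,m,1,2)$ has probability at least $c/n$. On it,

$$M=-\tfrac{\gamma^2}{4}uu^\top+o(1),\qquad n\widehat b=\tfrac\gamma2r(1)u+o(1).$$

The nonzero eigenvalue of the limiting matrix is simple. Lemma 2(c) therefore gives $\|g_k\|\ge\frac cne^{ck/n}$.

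The return time to $m$ is at most $m$, so $d_\pi(i)\ge\zeta_i/m\ge c/n$ for every $i$. Consequently,

$$\|g_k\|\le1+2\max_i|x(i)^\top w_k|\le1+K\sqrt n\,\|w_k\|_C.$$

By (1) and the first inequality of Lemma 2(b), both losses on this event exceed any prescribed power of $n$ once $k$ is at least a large enough multiple of $n\log n$. The event has probability at least $n^{-K}$, so both expectations tend to infinity. ∎
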